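# Endpoint Stability of Reflected Schrödinger Bridges on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reflected Schrödinger bridge is assembled from a static coupling and the bridges of reflected Brownian motion. Without a boundary, this assembly is 1-Lipschitz in the Wasserstein distance. We ask what happens in convex domains, where reflection itself never increases distances. We prove a Hölder estimate that is uniform in the domain, the endpoints and the noise level $\varepsilon$. The best Hölder exponent is below one in every dimension $d\ge2$, and it decays like $e^{-\Theta(d)}$. Over convex domains of unit diameter, the worst Lipschitz constant grows like $\varepsilon^{-1/2+e^{-\Theta(d)}}$. The constant can be unbounded even on one fixed smooth convex planar domain. The upper bounds rest on two-sided Gaussian estimates for bridge marginals that do not depend on the distance between the endpoints. The lower bounds come from the spectral gap of a harmonic oscillator with a Neumann wall.

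## 1 Introduction

Reflection is a standard way to keep a diffusion model inside the support of its data (Lou and Ermon, 2023). The reflected Schrödinger bridge (SB) combines it with entropic optimal transport (Caluya and Halder, 2021; Deng et al., 2024). A sample path is obtained by drawing two endpoints from a static coupling and joining them with a reflected Brownian bridge.

The convergence analysis of iterative proportional fitting (IPF) follows the same two steps. Deng et al. (2024, Section 5.3) bound the $\mathbf W_1$ error of the static coupling. They then pass to path space through an inequality which, when the bridges are learned exactly, reads

$$\mathbf W_1(\pi\otimes R,\ \pi'\otimes R)\le \mathbf W_1(\pi,\pi').\tag{1}$$

Here $R$ is the family of reference bridges. The analogue of (1) in total variation always holds, but it is of no use when a marginal is replaced by an empirical or quantized one.

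Inequality (1) is true in $\mathbb R^d$, where a Brownian bridge is a segment plus a noise that does not depend on the endpoints. It is also plausible in a convex domain. Shortest paths are still segments, and two reflected motions driven by the same noise never move apart. This raises the question we study: *how much can a reflected bridge in a convex domain change when its endpoints move?*

We show that (1) fails, and that no constant independent of the noise repairs it. What holds instead is a Hölder estimate, whose optimal exponent $\beta_d^\star$ satisfies

$$e^{-Cd}\le\beta_d^\star\le C\,(0.93)^d,\qquad \beta_d^\star<1\qquad(d\ge2).$$

Along the way we prove that reflected bridges are as straight as free ones. In every convex domain they stay within $O(\sqrt{d\varepsilon})$ of the segment joining their endpoints, with an absolute constant.

## 2 Related Works

**Stability of bridges.** Conforti and von Renesse (2016) is the closest earlier work. For Langevin bridges in $\mathbb R^d$, they characterize contractive couplings between different endpoints by strong convexity of the reciprocal potential. Our lower bounds show that a convex reflecting wall does not act like a convex potential. Concentration of bridges is studied by Conforti (2016) and Arnaudon and Simon (2004), in settings without boundary. Wasserstein stability of static IPF is due to Deligiannidis, De Bortoli and Doucet (2024).

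**Reflected kernels and small noise.** Nilsson and Nyquist (2025a) prove large deviations for static reflected SBs on convex domains, and discuss the dynamic case as an outlook in (2025b). Häggbom et al. (2026) develop bridge matching on the cube. Frank and Larson (2026) give uniform short-time approximations of Neumann kernels in convex sets. The Gaussian bounds of Li and Yau (1986) can be inserted into the formula for a bridge marginal, but the resulting error grows with $|x-y|^2/\varepsilon$. Theorem 1 removes this dependence.

**Oscillators with a wall.** The link between square-root boundaries and the harmonic oscillator goes back to Breiman (1967). The Neumann oscillator on a half-line is the de Gennes operator (see Dauge and Helffer, 1993), and the planar half of Lemma 1 may be familiar to specialists. Convexity protects the spectral gap under Dirichlet conditions (Andrews and Clutterbuck, 2011), but not under attractive Robin conditions (Kielty, 2021).

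## 3 Preliminaries

**Assumption 1 (Convex domain).** The set $\Omega\subset\mathbb R^d$ is nonempty, open, bounded and convex. Its diameter is $D$.

This assumption is in force throughout. Corners are allowed, so cubes and simplices are covered. The reference process is

$$\mathrm dX_t=\sqrt\varepsilon\,\mathrm dW_t+\mathbf n(X_t)\,\mathrm dL_t,\qquad 0\le t\le1,$$

where $\mathbf n$ is an inward normal and $L$ is the local time (Tanaka, 1979). Variance-exploding schedules reduce to this case by a time change.

For $x,y\in\overline\Omega$, let $R^{x,y}$ be the law of its bridge from $x$ to $y$. An SB with static coupling $\pi$ has path law $\pi\otimes R=\int R^{x,y}\,\pi(\mathrm dx,\mathrm dy)$ (Léonard, 2014). We use the supremum norm on paths and the metric $|x-x'|+|y-y'|$ on pairs. Define

$$\omega_{\Omega,\varepsilon}(\delta)=\sup_{|x-x'|+|y-y'|\le\delta}\mathbf W_1(R^{x,y},R^{x',y'}),\qquad \Lambda(\Omega,\varepsilon)=\sup_{\delta>0}\frac{\omega_{\Omega,\varepsilon}(\delta)}{\delta}.$$

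Convexity makes $\omega$ subadditive. Brownian scaling gives $\omega_{\lambda\Omega,\lambda^2\varepsilon}(\lambda\delta)=\lambda\,\omega_{\Omega,\varepsilon}(\delta)$. Up to a linear change of time, a bridge with noise $\varepsilon$ is a unit-noise bridge of duration $\varepsilon$.

Let $p_t$ be the Neumann heat kernel of $\frac12\Delta$. It is positive, symmetric and continuous up to the boundary. We use two published estimates:

$$p_t(x,z)\le (t'/t)^{d/2}\exp\Big(\frac{|z'-z|^2}{2(t'-t)}\Big)\,p_{t'}(x,z')\qquad(0<t<t'),\tag{2}$$

$$p_t(x,z)\le C(\Omega,\theta)\,t^{-d/2}\exp\Big(-\frac{\theta|z-x|^2}{2t}\Big)\qquad(t\le1,\ \theta<1).\tag{3}$$

For smooth convex boundaries they are due to Li and Yau (1986). In general $\overline\Omega$ is an $\mathrm{RCD}^*(0,d)$ space, and they follow from Garofalo and Mondino (2014) and Jiang, Li and Zhang (2016).

Unless stated otherwise, $c,C$ are positive absolute constants and $c_d,C_d$ depend only on $d$.

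## 4 Gaussian bounds for reflected bridges

Fix $x,y\in\overline\Omega$ and put

$$\gamma_t=(1-t)x+ty,\qquad q_t(z)=\frac{|z-\gamma_t|^2}{\varepsilon t(1-t)}.$$

The free bridge has marginal density proportional to $e^{-q_t/2}$. We compare the reflected marginal with this Gaussian conditioned on $\Omega$.

**Theorem 1 (Marginals and Straightness).** *For $0<t<1$, the density $\rho_t$ of $X_t$ under $R^{x,y}$ satisfies*

$$\bigg|\log\rho_t(z)-\log\frac{e^{-q_t(z)/2}}{\int_\Omega e^{-q_t/2}}\bigg|\le C\Big(d+\sqrt{d\,q_t(z)}\Big),\qquad z\in\Omega.\tag{4}$$

*Moreover, for $0<h\le1$ and $w\ge0$,*

$$R^{x,y}\Big(\sup_{t\le h}|X_t-\gamma_t|>C\sqrt{\varepsilon h(d+w)}\Big)\le5e^{-w}.\tag{5}$$

Since (5) is uniform in the endpoints, it holds for every reflected SB, whatever its marginals.

**Proof sketch.** We multiply the forward kernel by the *free* backward Gaussian and follow two weighted $L^2$ norms of the product. The integral maximum principle (Grigor'yan, 1994) forces the more heavily weighted norm to decay, while (2) limits the decay of the other. Their ratio therefore stays below $e^{O(d)}$. Applying (2) again gives pointwise bounds. The full proof is in Appendix A.

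## 5 Stability analysis

### 5.1 Hölder stability

**Theorem 2 (Stability of Bridges).** *There is $\beta=\beta_d\in[e^{-Cd},1)$ such that, for all $\Omega$, $\varepsilon$ and $\delta$,*

$$\omega_{\Omega,\varepsilon}(\delta)\le\delta+C(d\varepsilon)^{(1-\beta)/2}\delta^\beta,\tag{6}$$

$$\Lambda(\Omega,\varepsilon)\le C_d\,(1+D^2/\varepsilon)^{(1-\beta)/2}.\tag{7}$$

**Proof sketch.** Observe two bridges with the same target at geometrically increasing times. By Theorem 1, their rescaled distance is pulled towards a bounded set, and from there they can be merged with probability $e^{-Cd}$. Exponential mixing in $\log t$ gives a power of $\delta$. The full proof is in Appendix B.

### 5.2 Lower bounds via the Neumann oscillator

**Theorem 3 (Failure of Lipschitz Stability).** *For every $d\ge2$ there is $b=b_d\in(0,1)$, with $b_d\le C(0.93)^d$, such that*

$$\sup_\Omega\ \omega_{\Omega,\varepsilon}(\delta)\ge c_d\,\varepsilon^{(1-b)/2}\delta^b\qquad\text{for }0<\delta\le\sqrt\varepsilon,\tag{8}$$

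$$\sup_{\operatorname{diam}\Omega\le1}\Lambda(\Omega,\varepsilon)\ge c_d\,\big(\varepsilon\log^8(1/\varepsilon)\big)^{-(1-b)/2}\qquad\text{for all small }\varepsilon.\tag{9}$$

*There is also a bounded convex planar domain with $C^\infty$ boundary for which $\limsup_{\varepsilon\to0}\Lambda(\Omega,\varepsilon)=\infty$.*

Let $\beta_d^\star$ be the supremum of the exponents for which (6) holds with a constant depending only on $d$. Theorems 2 and 3 give $\beta_d\le\beta_d^\star\le b_d$.

The examples have parabolic walls. Put $n=d-1$ and write $z=(z_1,\tilde z)\in\mathbb R\times\mathbb R^n$. On $\{z_1>0\}$ we use coordinates $u>|v|$ with $z_1=(u^2-v^2)/2$, in one of two models:

- *Planar model:* $n=1$, $\tilde z=uv$, and $J=(-\infty,a)$.
- *Radial model:* $n\ge2$, $|\tilde z|=uv$, and $J=(0,a)$.

In both models $a>0$, and the set $\{v<a\}$ is convex. Its wall lies at height $a\sqrt{2z_1+a^2}$.

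Let $\mathcal D_v=\partial_v^2+\frac{n-1}{v}\partial_v$. Consider $-\mathcal D_v+v^2$ on $L^2(J,v^{n-1}\mathrm dv)$ with the Neumann condition at $a$. In the radial model this means the radial part of the Neumann oscillator on a ball in $\mathbb R^n$. Let $\lambda_0<\lambda_1$ be its first two eigenvalues, and set

$$b=(\lambda_1-\lambda_0)/2.$$

The oscillator on the whole line has $b=1$, which corresponds to Lipschitz stability.

**Lemma 1 (Small Gaps).** *The planar model with $a=2$ has $b<1$. For every large $n$, some radial model has $b\le C(0.93)^n$.*

**Proposition 1 (From Gaps to Bridges).** *Fix a model with $b<1$. There are $K,N_0,c>0$, depending only on the model, with the following property. Let $N\ge N_0$, $r\ge\log^4N$, and*

$$T=K^2r^2N^2/2,\qquad U=\{r^2/8<z_1<4T,\ |\tilde z|<z_1\}.$$

*Suppose that $\Omega\cap U=\{v<a\}\cap U$. In the radial model, suppose also that $\Omega$ is invariant under rotations of $\tilde z$. Then*

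$$\omega_{\Omega,T}(r)\ge c\,rN^{1-b}.$$

**Proof sketch.** A bridge moving along the parabola sees the wall recede at the same square-root rate as its own fluctuations grow. While the transverse scale grows from $r$ to $rN$, the coordinate $v$ keeps a fraction $N^{-b}$ of its memory. A displacement of size $r$ is thus amplified to $rN^{1-b}$. The proofs for this subsection are in Appendix C.

### 5.3 From static to dynamic couplings

**Proposition 2 (Stability of Dynamic Couplings).** *Let $\pi,\pi'$ be probability measures on $\overline\Omega^2$, and let $\delta=\mathbf W_1(\pi,\pi')$. Then*

$$\mathbf W_1(\pi\otimes R,\pi'\otimes R)\le\delta+C(d\varepsilon)^{(1-\beta)/2}\delta^{\beta}.\tag{10}$$

*The smallest factor that must be inserted on the right of (1) is $\Lambda(\Omega,\varepsilon)$. This remains so for SBs with smooth positive marginals.*

*Proof.* For a 1-Lipschitz path functional, the mean under $R^{x,y}$ has modulus of continuity at most $\omega_{\Omega,\varepsilon}$ in $(x,y)$. Integrate against an optimal coupling of $\pi$ and $\pi'$. Kantorovich duality, (6) and Jensen's inequality give (10). The same argument shows that the factor $\Lambda$ suffices.

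Dirac marginals show that $\Lambda$ is necessary. Approximate them by smooth positive densities. The static couplings converge in $\mathbf W_1$ to Dirac masses, and by (10) the path laws converge too. ∎

Thus any static $\mathbf W_1$ guarantee for IPF transfers to paths through (10). If learned bridges $\widehat R^{x,y}$ are used with $\pi$, one adds $\int\mathbf W_1(\widehat R^{x,y},R^{x,y})\,\mathrm d\pi$. On a convex domain, (7) also justifies the linear transfer used by Deng et al., provided its constant may depend on $d$ and $D^2/\varepsilon$.

## 6 Conclusion

In a convex domain, reflection keeps bridges straight but can amplify endpoint errors that lie below the noise scale. The uniform modulus of continuity is Hölder, with an exponent that is exponentially small in the dimension.

The results concern a driftless reference process. We have not found the exact value of $\beta_d^\star$. The lower bounds are worst-case statements, and they leave open whether particular domains, such as the simplex or the ball, have Lipschitz constants that are bounded in the noise.

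---

**Notations.** By scaling, we take $\varepsilon=1$ in Appendices A and B. Two elementary facts are used repeatedly.

**(F1)** If $S\subset\mathbb R^d$ is convex and $0\in\overline S$, then $\lambda^{d/2}\int_Se^{-\lambda|z|^2}\mathrm dz$ is nondecreasing in $\lambda$. Indeed, it equals the integral of $e^{-|z|^2}$ over $\sqrt\lambda S$.

**(F2)** Let $X$ be a unit-noise reflected diffusion in a convex domain, possibly stopped, with drift bounded by $\kappa$. Then

$$\sup_{t\le h}|X_t-X_0|\le(1+d/2)\sqrt h+\kappa h+\sup_{t\le h}\mathcal M_t$$

for a martingale with $\mathcal M_0=0$ and $\langle\mathcal M\rangle_t\le t$. This is Itô's formula for $(h+|X_t-X_0|^2)^{1/2}$, in which the reflection term is nonpositive.

## A Proof of the Gaussian bounds

Define

$$f_t(z)=p_t(x,z)\exp\Big(-\frac{|y-z|^2}{2(1-t)}\Big).$$

We use the classical change of variables that turns a Brownian bridge into a Brownian motion:

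$$s=\frac t{1-t},\qquad \zeta=\frac{z-\gamma_t}{1-t},\qquad F_s(\zeta)=(1-t)^{d/2}f_t(z).$$

Then $q_t(z)=|\zeta|^2/s$, and $\zeta$ ranges over $\Omega_s=y-x+(1+s)(\Omega-y)$. These convex sets increase with $s$, and $0\in\overline\Omega_s$. Expanding squares gives

$$\frac{|z-x|^2}{t}+\frac{|y-z|^2}{1-t}=|y-x|^2+q_t(z),\tag{11}$$

$$\frac{|z'-z|^2}{t'-t}+\frac{|y-z'|^2}{1-t'}-\frac{|y-z|^2}{1-t}=\frac{|\zeta'-\zeta|^2}{s'-s}.$$

Hence (2) becomes

$$F_{s'}(\zeta')^2\ge(s/s')^d\,e^{-|\zeta'-\zeta|^2/(s'-s)}F_s(\zeta)^2\qquad(s<s').\tag{12}$$

For $0\le\theta<1$ set

$$M_\theta(s)=\int_{\Omega_s}F_s^2\,e^{\theta|\zeta|^2/s}\,\mathrm d\zeta=\int_\Omega f_t^2e^{\theta q_t}\,\mathrm dz.$$

**Lemma 2.** *The function $M_0$ is nonincreasing, and $M_\theta\le e^{d/(1-\theta)}M_0$.*

*Proof.* Write $M_\theta=\int_\Omega p_t^2e^{2\xi}$, where $p_t=p_t(x,\cdot)$. The weak form of the Neumann heat equation gives

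$$\frac{\mathrm d}{\mathrm dt}\int p_t^2e^{2\xi}=-\int|\nabla(p_te^\xi)|^2+\int(2\partial_t\xi+|\nabla\xi|^2)\,p_t^2e^{2\xi}.$$

By (11), up to an additive constant, $\xi=(1-\theta)\xi_0+\theta\xi_1$ with

$$\xi_0=-\frac{|y-z|^2}{2(1-t)},\qquad \xi_1=\frac{|z-x|^2}{2t}.$$

Both functions solve $2\partial_t\xi_i+|\nabla\xi_i|^2=0$. Therefore

$$2\partial_t\xi+|\nabla\xi|^2=-\theta(1-\theta)|\nabla\xi_1-\nabla\xi_0|^2=-\frac{\theta(1-\theta)\,q_t}{t(1-t)}.$$

Since $\mathrm ds/s=\mathrm dt/(t(1-t))$, we obtain

$$sM_\theta'(s)\le-\theta(1-\theta)\int_\Omega q_tf_t^2e^{\theta q_t}.$$

In particular $M_0$ is nonincreasing. On the other hand, (12) with $\zeta'=\zeta$ and the inclusion $\Omega_s\subset\Omega_{s'}$ show that $s^dM_0$ is nondecreasing.

Let $\ell=\log(M_\theta/M_0)$. Jensen's inequality for the probability density $f_t^2e^{\theta q_t}/M_\theta$ gives $\ell\le\theta M_\theta^{-1}\int q_tf_t^2e^{\theta q_t}$. Combining these facts,

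$$s\ell'\le d-(1-\theta)\ell.$$

So $s^{1-\theta}\big(\ell-d/(1-\theta)\big)$ is nonincreasing. It remains to show that it tends to $0$ as $s\to0$.

Fix $\theta'\in(\theta,1)$. For small $t$ we have $\theta q_t\le\theta'|z-x|^2/t+3D^2$, so (3) gives $M_\theta=O(t^{-d})$. Also $M_0$ is bounded below near $s=0$, by monotonicity. Thus $0\le\ell\le O(\log(1/s))$, which suffices. ∎

**Lemma 3.** *There is a number $\kappa_t$, independent of $z$, such that*

$$\big|\log f_t(z)+\tfrac12q_t(z)-\kappa_t\big|\le C\big(d+\sqrt{d\,q_t(z)}\big).$$

*Proof.* Fix $\zeta\in\Omega_s$ and $0<\eta\le1/8$. Put $q=|\zeta|^2/s$ and $V=\int_{\Omega_s}e^{-|w|^2/(2s)}\mathrm dw$.

*Upper bound.* Let $s'=(1+\eta)s$. For $w\in\Omega_s$ let $\zeta'=(1-\eta)\zeta+\eta w\in\Omega_{s'}$. We have $|\zeta'|^2\ge(1-3\eta)|\zeta|^2-\eta|w|^2$, and so

$$\frac{(1-\eta)|\zeta'|^2}{s'}\ge\frac{(1-5\eta)|\zeta|^2-\eta|w|^2}{s}.$$

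Also $|\zeta'-\zeta|^2/(s'-s)\le2\eta(|\zeta|^2+|w|^2)/s$. Insert (12) into $M_{1-\eta}(s')$ and change variables from $\zeta'$ to $w$. Using Lemma 2 and $3\eta\le1/2$, we get

$$e^{d/\eta}M_0(s)\ge M_{1-\eta}(s')\ge(\eta/2)^d\,F_s(\zeta)^2\,e^{(1-7\eta)q}\,V.$$

*Lower bound.* By Lemma 2 with $\theta=1/2$, at least half of $M_0(\eta s)$ comes from $\Omega_{\eta s}\cap\{|w|^2\le6d\eta s\}$. This set has volume at most $e^{3d}V$. It therefore contains a point $w$ with

$$F_{\eta s}(w)^2\ge e^{-3d}M_0(s)/(2V).$$

For this point, $|\zeta-w|^2\le(1+\eta)(|\zeta|^2+6ds)$. So (12) gives

$$F_s(\zeta)^2\ge\eta^d\,e^{-(1+3\eta)(q+6d)}\,e^{-3d}M_0(s)/(2V).$$

Together, the two bounds show that

$$\big|\log F_s(\zeta)^2+q-\log(M_0(s)/V)\big|\le Cd/\eta+7\eta q.$$

Take $\eta=\min(1/8,\sqrt{d/q})$. ∎

**Proof of Theorem 1.** By symmetry, Lemma 3 also applies to

$$\tilde f_t(z)=p_{1-t}(y,z)\,e^{-|z-x|^2/(2t)},$$

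with the same $q_t$. By (11), $\rho_t$ is proportional to $f_t\tilde f_te^{q_t/2}$. Hence $\rho_t$ is proportional to $\exp\big(-q_t/2+O(d+\sqrt{dq_t})\big)$.

By Young's inequality and (F1), the integral of this function is $e^{O(d)}\int_\Omega e^{-q_t/2}$. This proves (4). The same two tools give

$$\mathbb E\,e^{q_t(X_t)/4}\le e^{Cd}.\tag{13}$$

Now take a dyadic interval of length $2^{-k}$. Given its endpoint values, the path on it is again a bridge. By (13), its midpoint is farther than $\sqrt{2^{-k}(Cd+k+w)}$ from the midpoint of its chord with probability at most $e^{-k-w}$.

The sum of these probabilities over all dyadic intervals is at most $4e^{-w}$. Outside their union, summing the displacements over $k$ gives $\sup_t|X_t-\gamma_t|\le C\sqrt{d+w}$. This proves (5) for $h=1$.

For $h<1$, apply this result on $[0,h]$ given $X_h$, and bound $|X_h-\gamma_h|$ by (13). ∎

## B Proof of the stability bounds

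By time reversal and the triangle inequality, it suffices to compare bridges $X,X'$ that run from $x,x'$ to the same point $y$. Put $\delta=|x-x'|$. For an integer $m\ge1$ let

$$t_k=4^{k-m}\quad(0\le k\le m),\qquad Z_k=|X_{t_k}-X'_{t_k}|/\sqrt{dt_k}.$$

The next lemma follows the weighted-metric proof of Harris' theorem by Hairer and Mattingly (2011).

**Lemma 4.** *There is $\beta\in[e^{-Cd},1)$, depending only on $d$, such that every coupling on $[0,t_0]$ extends to $[0,1]$ with*

$$\mathbb E\sup_{t\ge t_0}|X_t-X'_t|\le\mathbb E|X_{t_0}-X'_{t_0}|+C\sqrt d\;t_0^{\beta/2}\,\mathbb E\big[(1+Z_0)\mathbf 1_{Z_0>0}\big].$$

*Proof.* Given the past at time $t_k$, couple the positions at $t_{k+1}$ maximally and fill in the paths with bridges. If $Z_k=0$, use identical paths from then on.

Let $Y_k$ be the largest deviation of $X$, during $[t_k,t_{k+1}]$, from the chord joining $(t_k,X_{t_k})$ to $(1,y)$. Define $Y'_k$ likewise. By (5), both have conditional mean at most $C\sqrt{dt_k}$. The two chords approach each other, so on this interval

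$$|X_t-X'_t|\le|X_{t_k}-X'_{t_k}|+(Y_k+Y'_k)\mathbf 1_{Z_k>0}.\tag{14}$$

In particular, $\mathbb E[Z_{k+1}\mid\text{past}]\le Z_k/2+C_1$ for an absolute constant $C_1\ge1$.

*Merging.* Suppose that $k\le m-2$ and $Z_k\le8C_1$. The two transition laws are bridge marginals. Their Gaussians in (4) have a common variance, which is at least $2t_k$, and their centres are at most $8C_1\sqrt{dt_k}$ apart. The associated quadratic functions thus satisfy $q'\le2q+Cd$ and $q\le2q'+Cd$.

Label them so that $V=\int_\Omega e^{-q/2}\ge\int_\Omega e^{-q'/2}$. By (4), both densities are at least $e^{-Cd}e^{-2q}/V$. By (F1), the positions at $t_{k+1}$ agree with probability at least $\alpha=e^{-Cd}$.

*Contraction.* Let $\kappa=\alpha/(2C_1)$ and $\mathcal V(Z)=(1+\kappa Z)\mathbf 1_{Z>0}$. The conditional mean of $\mathcal V(Z_{k+1})$ is at most

$$1-\frac\alpha2+\frac{\kappa Z_k}2\quad\text{if }0<Z_k\le8C_1,\qquad\qquad 1+\frac58\kappa Z_k\quad\text{if }Z_k>8C_1.$$

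In the second case $\kappa Z_k>4\alpha$. So both expressions are at most $(1-\alpha/4)\mathcal V(Z_k)$.

Define $\beta$ by $2^{-\beta}=1-\alpha/4$. Then $\mathbb P(Z_k>0)\le2^{-k\beta}\,\mathbb E\mathcal V(Z_0)$ for $k<m$. Now sum (14) over $k$. Since $2^{1-\beta}\ge3/2$,

$$\sum_{k<m}\sqrt{t_k}\,2^{-k\beta}\le C2^{-m\beta}=Ct_0^{\beta/2}.\qquad∎$$

**Proof of Theorem 2.**

**Part I: the Hölder bound.** If $\delta^2\ge d/4$, then by (5) any coupling has cost at most $\delta+C\sqrt d$. This implies (6).

Otherwise choose $m\ge1$ with $\delta^2/d\le t_0<4\delta^2/d$, and couple arbitrarily on $[0,t_0]$. By (5), the cost on this interval is at most $C\sqrt{dt_0}$, and $\mathbb EZ_0\le C$. Lemma 4 bounds the total cost by $C\sqrt d\,(\delta/\sqrt d)^\beta$.

**Part II: the Lipschitz bound.** Let $t_0$ be the largest number $4^{-m}$, $m\ge1$, that is at most $D^{-2}$. By subadditivity we may assume that $\delta/\sqrt{t_0}$ is as small as we like. We use coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006).

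Under Wiener measure $P$, let $X$ be reflected Brownian motion from $x$. Let $X'$ start from $x'$, with the same noise and the additional drift $(X_t-X'_t)/(t_0-t)$. Convexity gives

$$|X_t-X'_t|\le\delta(1-t/t_0).$$

Hence $X_{t_0}=X'_{t_0}$, and the drift is bounded by $\delta/t_0$. The Girsanov density $\mathcal E$ that removes it satisfies $\|\mathcal E-1\|_{L^2}\le C\delta/\sqrt{t_0}$.

Put

$$Q=\frac{p_{1-t_0}(X_{t_0},y)}{\mathbb E\,p_{1-t_0}(X_{t_0},y)},\qquad Q'=\frac{Q\mathcal E}{\mathbb E[Q\mathcal E]},\qquad S=1+\sup_{t\le t_0}\frac{|X_t-x|}{\sqrt{t_0}}.$$

On $[0,t_0]$, the process $X$ under $Q\cdot P$ and the process $X'$ under $Q'\cdot P$ are the two bridges.

By (F2), $S$ has Gaussian tails with constants depending only on $d$. Since $D\sqrt{t_0}\le1$, both $\sqrt{q_{t_0}(X_{t_0})}$ and $\big||y-X_{t_0}|^2-|y-x|^2\big|$ are at most $CS$. Lemma 3 for $\tilde f_{t_0}$ therefore gives $|\log Q|\le C_dS$. By the Cauchy–Schwarz inequality,

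$$\mathbb E\big[|Q-Q'|\,S\big]\le C_d\,\delta/\sqrt{t_0}.$$

Couple $Q\cdot P$ and $Q'\cdot P$ maximally. When the two samples agree, the paths stay within $\delta$ and meet at $t_0$. When they disagree, the expected contribution to the cost is at most $\delta+\sqrt{t_0}\,\mathbb E[|Q-Q'|S]$. So the cost on $[0,t_0]$ is at most $C_d\delta$. Similarly,

$$\mathbb E[(1+Z_0)\mathbf 1_{Z_0>0}]\le C_d\,\delta/\sqrt{t_0}.$$

Lemma 4 bounds the total cost by $C_d\,\delta\,t_0^{(\beta-1)/2}$, which is (7). ∎

## C Proof of the lower bounds

Let $B_0>0$ and $B_1$ be normalized eigenfunctions for $\lambda_0$ and $\lambda_1$. In the planar model $B_0$ is a Weber function, and $B_0'/B_0=-v+O(1/|v|)$ as $v\to-\infty$. In the radial model it is smooth and positive on the closed ball.

### C.1 Proof of Lemma 1

**Planar model.** Integration by parts shows that $e^{-v^2/2}$ has Rayleigh quotient below $1$. So $\lambda_0<1$.

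The function $\phi=vB_0-B_0'$ solves $-\phi''+v^2\phi=(\lambda_0+2)\phi$ and has Gaussian decay at $-\infty$. It is negative near $-\infty$, while

$$\phi(2)=2B_0(2)>0,\qquad\phi'(2)=(\lambda_0-3)B_0(2)<0.$$

Split $\phi$ at one of its zeros. The left piece has Rayleigh quotient $\lambda_0+2$. The right piece has a smaller one, because $\phi(2)\phi'(2)<0$. By the min–max principle, $\lambda_1\le\lambda_0+2$.

Square-integrable solutions at $-\infty$ are unique up to a factor. Equality would therefore make $B_1$ proportional to $\phi$, which is impossible since $\phi'(2)\ne0$. Hence $b<1$.

**Radial model.** The function $\Phi=e^{-v^2/2}$ satisfies $(-\mathcal D_v+v^2)\Phi=n\Phi$. Let $a\ge\sqrt{n-1}$. Choose a cutoff $\chi$ that equals $1$ on $[0,a-1]$ and vanishes near $a$, with $|\chi'|+|\chi''|\le C$. For large $n$,

$$\big|(-\mathcal D_v+v^2-n)(\chi\Phi)\big|\le Cv\,\Phi\,\mathbf 1_{v\ge\sqrt n-2}.$$

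Under the probability measure proportional to $\Phi^2v^{n-1}\mathrm dv$ on $(0,\infty)$, we have $\mathbb E[v^2e^{v^2/2}]=n2^{n/2}$. Thus

$$\mathbb E\big[v^2;\,v\ge\sqrt n-2\big]\le n\,e^{2\sqrt n}(2/e)^{n/2}.$$

By the spectral theorem, for every such $a$ there is an eigenvalue within

$$\eta_n=C\sqrt n\,e^{\sqrt n}(2/e)^{n/4}$$

of $n$.

The eigenvalue $\lambda_0(a)$ is continuous in $a$. Constant test functions give $\lambda_0(\sqrt{n-1})\le n-1$. Also $\liminf_{a\to\infty}\lambda_0(a)\ge n$. Indeed, by Rellich's theorem and the confining potential, ground states of bounded energy have a subsequence converging to a unit vector of $L^2(\mathbb R^n)$. That vector has energy at least $n$, and the energy is lower semicontinuous.

For large $n$ we can therefore choose $a$ with $\lambda_0(a)=n-2\eta_n$. The eigenvalue within $\eta_n$ of $n$ is then different from $\lambda_0$, so $\lambda_1-\lambda_0\le3\eta_n$. Finally, $(2/e)^{1/4}<0.93$. ∎

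### C.2 Proof of Proposition 1

In this subsection constants may depend on the model. We work with unit noise and bridges of duration $T$. Put $t=r^2N^2/2$, so that $T=K^2t$.

The operator $\mathcal L=\frac12\mathcal D_v+(B_0'/B_0)\partial_v$, with reflection at $a$, is reversible for $\varpi=B_0^2v^{n-1}\mathrm dv$. Its spectral gap is $b$, with eigenfunction $B_1/B_0$.

By density, we can fix a smooth function $g$ on $J$, with $g'$ compactly supported in $J$, such that

$$|g|\le1,\qquad\varpi(g)=0,\qquad c_0:=\langle g,B_1/B_0\rangle_\varpi^2>0.$$

Then $\mathcal Lg$ is bounded, and

$$\langle g,e^{\tau\mathcal L}g\rangle_\varpi\ge c_0e^{-b\tau},\qquad\|e^{\tau\mathcal L}g\|_{L^2(\varpi)}\le e^{-b\tau}.\tag{15}$$

Fix $K$ with $(4/K)^b\le c_0/2$, and let $N$ be large. All estimates below are uniform in $r\ge\log^4N$.

**Step 1: a separable Doob transform.** The gradients of $u$ and $v$ are orthogonal, and both have length $(u^2+v^2)^{-1/2}=(2|z|)^{-1/2}$. On functions of $(u,v)$,

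$$\Delta=(u^2+v^2)^{-1}(\mathcal D_u+\mathcal D_v).$$

Let $A$ solve $\mathcal D_uA=(u^2+\lambda_0)A$ on $[1,\infty)$ with $A(1)=A'(1)=1$. Then $A$ and $A'$ are positive. The ratio $\varrho=A'/A$ solves

$$\varrho'=u^2+\lambda_0-\varrho^2-(n-1)\varrho/u.$$

Comparison with the lines $u\pm C$ gives $\varrho=u+O(1)$.

On $\Omega\cap U$, the function $\Psi=A(u)B_0(v)$ satisfies $\Delta\Psi=\Psi$ and $|\nabla\log\Psi|\le C$. It also satisfies the Neumann condition on $\partial\Omega\cap U$.

Let $X$ be the reflected diffusion in $\Omega$ with drift $\nabla\log\Psi$, stopped on leaving $U$. Start it with $u_0=r$ and $v_0\sim\varpi$, and with a uniform direction $\tilde z/|\tilde z|$ in the radial model. In the planar model, values of $v_0$ that give no point of $U$ lie outside the event $E$ below and play no role.

Until $X$ is stopped, its coordinates are a time change of two *independent* diffusions:

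$$(u,v)(X_s)=(u_{\tau(s)},v_{\tau(s)}),\qquad\int_0^{\tau(s)}(u^2+v^2)=s.$$

Here $v$ is stationary with generator $\mathcal L$, and $\mathrm du=(u+O(1))\,\mathrm d\tau+\mathrm dW$. We continue both diffusions independently for all times, extending the drift of $u$ to $\mathbb R$ in the same form.

Define a second clock by $\int_0^{\sigma(s)}u^2=s$. It depends only on $u$, and $\tau(s)\le\sigma(s)$.

**Step 2: typical paths.** Let $E=E_1\cap E_2$, where

$$E_1=\{0.9\le u_\tau/(re^\tau)\le1.1\text{ for all }\tau\},\qquad E_2=\{|v_\tau|\le\log N\text{ for }\tau\le2\log N\}.$$

Since $e^{-\tau}u_\tau=r+\int_0^\tau e^{-s}\mathrm dW_s+O(1)$, we have $\mathbb P(E_1^c)\le2e^{-cr^2}$.

The event $E_2$ is certain in the radial model. In the planar model, $\varpi$ has a Gaussian tail and the drift of $v$ is positive near $-\infty$. To reach $-\log N$ during a unit interval, either $v$ starts that interval below $-\frac12\log N$, or its driving noise oscillates by $\frac12\log N$. Hence $\mathbb P(E_2^c)\le C(\log N)e^{-c\log^2N}$. Altogether, $\mathbb P(E^c)\le N^{-2}$.

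On $E_1$, integration gives

$$e^{\sigma(t)}\le2N,\qquad KN/2\le e^{\sigma(T)}\le2KN\le N^2,\qquad0.66\le\frac{u_\tau^2}{r^2+2\int_0^\tau u^2}\le1.5.\tag{16}$$

On $E$ we also have $\int_0^{\sigma(T)}v^2\le2\log^3N\le r$. So $\sigma(T)=\tau(T')$ for some $T'\in[T,T+r]$. By (16), for $s\le T'$ the point $z=X_s$ satisfies

$$\tfrac12(r^2/2+s)\le z_1\le2(r^2/2+s),\qquad|\tilde z|\le z_1/4.\tag{17}$$

In particular, on $E$ the process is not stopped before $T'$.

Finally, $\int_{\tau(t)}^{\sigma(t)}u^2=\int_0^{\tau(t)}v^2$. On $E$ we have $u^2\ge t$ throughout $[\tau(t),\sigma(t)]$, by (17). Therefore

$$0\le\sigma(t)-\tau(t)\le N^{-2}\quad\text{on }E.\tag{18}$$

**Step 3: memory at time $t$.** On the convex set $\overline\Omega\cap U\cap\{z_1\ge t/2\}$, the function $g(v(z))$ has Lipschitz constant at most $C/(rN)$. Extend it to a function $G$ on $\mathbb R^d$ with the same constant and $|G|\le1$. Set

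$$I=\mathbb E[\mathbf 1_E\,g(v_0)G(X_t)]=\mathbb E[\mathbf 1_{E_1}g(v_0)g(v_{\tau(t)})]+O(N^{-2}).$$

Condition on the whole path of $u$. Then $\sigma(t)$ is deterministic and $\tau(t)$ is a stopping time for $v$. By Dynkin's formula, replacing $\tau(t)$ with $\sigma(t)$ changes the expectation by at most $C\,\mathbb E[\mathbf 1_{E_1}(\sigma(t)-\tau(t))]$. This is $O(N^{-2}\log N)$ by (16) and (18). Now (15) gives

$$I\ge c_0(2N)^{-b}-CN^{-2}\log N.\tag{19}$$

**Step 4: conditioning on the endpoints.** Let $H(x,y)$ be the mean of $G(X_t)$ under the reflected Brownian bridge in $\Omega$ from $x$ to $y$ of duration $T$.

On the event that $X$ stays in $U$ up to time $T$, Girsanov's theorem gives its law the density

$$e^{-T/2}\,\Psi(X_T)/\Psi(X_0)$$

with respect to reflected Brownian motion. The local time does not appear, because of the Neumann condition. Given this event and the endpoints, $X$ is therefore the reflected bridge conditioned to stay in $U$.

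Suppose the endpoints satisfy (17) at $s=0$ and $s=T$. Their chord then satisfies $(r^2+s)/4\le z_1\le3T$ and $|\tilde z|\le z_1/4$ at time $s$. So the ball of radius $(r^2+s)/20$ around the chord lies in $U$.

Apply (5) on the intervals $[0,\min(2^jr^2,T)]$. It shows that the bridge leaves $U$ with probability at most $C\sum_je^{-c2^jr^2}\le N^{-2}$.

The event that $X$ stays in $U$ and has such endpoints contains $E$. Since $g(v_0)$ is a function of $X_0$ and $\mathbb P(E^c)\le N^{-2}$, it follows that

$$I=\mathbb E[\mathbf 1_E\,g(v_0)H(X_0,X_T)]+O(N^{-2}).\tag{20}$$

**Step 5: moving the endpoints.** Write $\omega=\omega_{\Omega,T}$ and $x_*=(r^2/2,0)\in\Omega$. The tail of $\varpi$ gives $\mathbb E[\mathbf 1_E|X_0-x_*|]\le Cr$. Fact (F2) with $h=r$ gives $\mathbb E[\mathbf 1_E|X_T-X_{T'}|]\le Cr$.

Subadditivity gives $\omega(\delta)\le(1+\delta/r)\,\omega(r)$. With the Lipschitz bound on $G$, this yields

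$$\mathbb E\big[\mathbf 1_E\,|H(X_0,X_T)-H(x_*,X_{T'})|\big]\le\frac{C\,\omega(r)}{rN}.\tag{21}$$

On $E$, the value $H(x_*,X_{T'})$ is a function of $(u_{\sigma(T)},v_{\sigma(T)})$ bounded by $1$. In the radial model this uses the rotational symmetry of $\Omega$. Extend this function by zero, replace $E$ with $E_1$, and condition on $u$ again. By (15) and (16),

$$\big|\mathbb E[\mathbf 1_E\,g(v_0)H(x_*,X_{T'})]\big|\le(KN/2)^{-b}+N^{-2}.\tag{22}$$

Combining (19)–(22) gives

$$c_0(2N)^{-b}\le\frac{C\,\omega(r)}{rN}+(KN/2)^{-b}+CN^{-2}\log N.$$

By the choice of $K$, the second term on the right is at most half of the left side. The last term is $o(N^{-b})$. Hence $\omega(r)\ge c\,rN^{1-b}$. ∎

### C.3 Proof of Theorem 3

**Part I: worst-case bounds.** For large $d$, use the radial model of Lemma 1 and take $\Omega=\{v<a\}\cap U$. For the remaining dimensions, use the planar model, and for $d>2$ multiply this domain by a cube of diameter $T$. Bridges in a product are products of bridges, and projection is 1-Lipschitz, so the lower bound is preserved. In all cases the diameter is at most $10T$. Take $r=\log^4N$.

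Dilating by $\sqrt{\varepsilon/T}$ gives noise $\varepsilon$ and

$$\omega(\delta)\ge c_d\,\delta N^{1-b}\qquad\text{at }\delta=\frac{\sqrt{2\varepsilon}}{KN}.$$

As $N$ ranges over $[N_0,\infty)$, this proves (8) for small $\delta/\sqrt\varepsilon$. In the remaining range, (8) follows from $\omega(\delta)\ge\delta$, which holds in any sufficiently large domain.

Dilating instead by $1/(10T)$ gives diameter at most $1$ and noise $\varepsilon=1/(100T)$. Then $N\ge c_d\,\varepsilon^{-1/2}\log^{-4}(1/\varepsilon)$, and $\Lambda\ge c_dN^{1-b}$ proves (9).

**Part II: a fixed smooth domain.** Use the planar model. Fix $N\ge N_0$ and $\ell>0$, and dilate by $\ell/T$. The set $U$ becomes

$$U_{N,\ell}=\{\ell/(4K^2N^2)<z_1<4\ell,\ |z_2|<z_1\},$$

which does not depend on $r$. The wall becomes the graph of

$$z_1\mapsto a\sqrt{2z_1\ell/T+a^2\ell^2/T^2}.$$

As $r\to\infty$, this function tends to $0$ in $C^\infty$ on compact subsets of $(0,\infty)$. The noise level $\ell^2/T$ also tends to $0$.

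Take $N_k=N_0+k$ and $\ell_k=2^{-k}$. By cutting off its second derivative, extend the part of the $k$-th wall inside $U_{N_k,\ell_k}$ to a smooth concave graph over $[0,5\ell_k]$ that is affine near both ends. Choose $r_k\ge\log^4N_k$ so large that the height, the slope, the curvature and the first $k$ derivatives of the curvature are all at most $10^{-k-2}$.

Place congruent copies of these arcs end to end, with matching tangents. The result is a convex arc of finite length and small total turning. Its curvature is smooth and vanishes to infinite order at the accumulation point. Complete it to the boundary of a $C^\infty$ convex domain $\Omega$.

Near the accumulation point, $\partial\Omega$ is a graph of small slope. So for large $k$, the copy of $U_{N_k,\ell_k}$ meets $\partial\Omega$ only in the $k$-th wall. Proposition 1 applies and gives

$$\Lambda(\Omega,\varepsilon_k)\ge cN_k^{1-b}\to\infty,\qquad\varepsilon_k=\ell_k^2/T_k\to0.\qquad∎$$
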